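# Dueling Against the Previous Item: Sharp Regret from Purely Ordinal Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the utility-based Dueling Bandits problem, arms produce items of random utility, and the learner is told only which of two items is preferred. The **MultiSBM** reduction of Ailon, Karnin and Joachims matches each arm against its predecessor, but the predecessor's utility is drawn afresh. We ask what can be learned when the item itself is carried over, so that the feedback is "better or worse than last time".

We consider exact comparisons and arbitrary continuous utility distributions. Fresh duels then cannot find the arm with the best median, and neither can complete rankings of fresh menus of any fixed size. One carried-over item is enough, and the minimax regret is $\Theta(T\ln\ln T/\ln T)$. Comparing with the last $w$ items divides this rate by $w$. Carrying over the winner gives $\Theta(T/\ln T)$, and holding a reference item at will gives $\tilde\Theta(\sqrt T)$.

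The lower bounds rest on two distributions that no ranking of $k$ draws can tell apart, although their medians are $\Omega(1/k)$ apart in rank. This separation is optimal.

## 1 Introduction

A patient can often say whether today was better than yesterday without being able to score either day. Each day is then judged twice, once against the day before and once against the day after. Successive answers are therefore dependent, and the dependence may carry information that separate comparisons lack.

The **Utility-Based Dueling Bandits (UBDB)** model of Ailon, Karnin and Joachims (2014) is a natural place to study this. It has two levels: arms produce random utilities $u,v$, and a link $\phi(u,v)$ turns them into a choice. Their **MultiSBM** algorithm moves the right arm of each duel to the left side of the next, and their **Doubler** keeps the left strategy fixed for an epoch. In both, the utilities are redrawn for every duel.

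We ask what changes when the *draw* stays on. We take the purely ordinal link $\phi(u,v)=\mathbf 1\{u>v\}$ and assume only that the utility distributions are continuous. The feedback is then invariant under increasing transformations of utility, which can reorder the means. We therefore compete with the arm of highest median.

**Main results.** The minimax regret depends on which items remain available for comparison.

| Protocol | A new item is compared with | Minimax regret |
|---|---|---|
| Menu($m$) | the earlier items in its block of $m$ | $\Theta(T/m)$ |
| Window($w$) | the last $w$ items | $\Theta\!\left(\dfrac{T\ln\ln T}{w\ln T}\right)$ |
| Winner | the best item since the last reset | $\Theta(T/\ln T)$ |
| Anchor | the first item since the last reset | $\Omega(\sqrt{KT})$ and $O(K\sqrt T\ln T)$ |

The implied constants are absolute. The bounds hold for $2\le K\le T^{1/8}$ arms, once $T$ exceeds a threshold depending only on $m$ or $w$.

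Menu(2) is the UBDB protocol, and Window(1) is the schedule of **MultiSBM** with the item carried over. The first row also answers, for the ordinal link, the question of Ailon et al. about larger choice sets. Our central result is the lower bound in the second row. It holds for all adaptive learners, even though the $T$ items form one connected network of comparisons.

**Contributions in relation to previous work.** The analyses of Ailon et al. and their successors (Du et al., 2020; Saha and Gaillard, 2022) treat duels as independent given the arms. So does the winner-stays rule of Chen and Frazier (2017), which retains an arm rather than a draw. Quantile bandits have been studied when each draw can be placed on a common ordinal scale (Szörényi et al., 2015), or tested against a numerical threshold of the learner's choice (Lau and Scarlett, 2025). Our learner has neither ability.

Diel et al. (2020) and Le Corff et al. (2018) estimate the law of latent strengths from few comparisons per player, including along a chain. They assume one population and a link bounded away from zero, and they measure error by a likelihood risk. Aiyer and Shao (2026) ask how often a Bradley–Terry comparison must be repeated to rank by mean utility. We know of no earlier regret bounds for our last three protocols.

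Recovering a distribution from moments by polynomial approximation is a standard method (Kong and Valiant, 2017; Wu and Yang, 2020), and our first algorithm uses it. The matching lower bounds usually come from two distributions with $k$ equal moments. That is not enough here, because our learner can measure exponentially many nonlinear statistics of $k$ draws.

These statistics form the *signature* of the path traced by the distribution functions. The full signature determines the path (Chen, 1958; Hambly and Lyons, 2010). Matching its first $k$ levels is a continuous form of the $k$-deck problem. There, the words of Dudík and Schulman (2003) guarantee a separation of $e^{-O(\ln^2k)}$. For continuous paths we obtain the optimal order $1/k$.

Our construction hides a phase under a band-limited envelope, a device familiar from higher-order autocorrelations (Chazan and Weiss, 1970). Rivkin, Valiant and Valiant (2025) use a related oscillating construction to obtain approximate indistinguishability in trace reconstruction. To pass from $k$ draws to an entire adaptive game, we use a commutator expansion of the kind developed for quantum spin chains (Araki, 1969; Lieb and Robinson, 1972).

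## 2 Definitions

Let $X=\{1,\dots,K\}$ be the set of arms. Arm $x$ has an unknown continuous distribution function $F_x$ on $\mathbb R$. Since only order matters, one could equally use $[0,1]$.

In round $t$ the learner pulls an arm $y_t$. This produces *item* $t$, whose utility $v_t\sim F_{y_t}$ is drawn independently and never shown. A *duel* between items $s$ and $t$ reveals which utility is larger. The protocol determines which duels are reported in round $t$.

- **Menu($m$)**, $m\ge2$. Time is cut into consecutive blocks of $m$ rounds. Item $t$ duels every earlier item of its block.
- **Window($w$)**, $w\ge1$. Item $t$ duels each item $s$ with $1\le t-s\le w$.
- **Winner.** Before any round the learner may *reset*, which starts a new episode. Item $t$ duels the best earlier item of its episode, if there is one.
- **Anchor.** Resets are allowed as above. Every later item of an episode duels the first one, called the anchor.

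Let $q_x=\min\{z:F_x(z)\ge\frac12\}$, and let $x^*$ attain $q^*=\max_xq_x$. Following Szörényi et al. (2015), define
$$\Delta_x=F_x(q^*)-\tfrac12\ge0,\qquad R(T)=\sum_{t=1}^T\Delta_{y_t}.$$
Thus $\mathbb E R(T)$ is the expected shortfall, relative to $x^*$, in the number of items better than $q^*$. Each item is charged once, when it is drawn. The horizon $T$ is known.

For two arms $x,y$, a *mixed item* is drawn from $x$ or $y$ according to a fair coin. Its distribution function is $\bar F=(F_x+F_y)/2$. Let $M_j(x,y)$ be the probability that an item of $x$ beats $j$ independent mixed items.

**Observation 2.1.** *Let $v\sim F_x$ and $W=\bar F(v)$. Then $W$ has a density bounded by $2$ on $[0,1]$, and $\mathbb EW^j=M_j(x,y)$. If $\bar F(z)=\tau$, then $\Pr[W\le\tau]=F_x(z)$.*

Indeed, $\bar F$ maps a mixed item to a uniform variable, and $dF_x\le2\,d\bar F$. The moment identity follows by conditioning on $v$. The last identity holds because $F_x$ is constant wherever $\bar F$ is.

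### 2.1 Polynomial Approximation: A Short Review

We use the following form of Jackson's theorem. Appendix A derives it from the Jackson kernel.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. For every $k\ge1$ and $\tau\in[0,1]$, some polynomial $P(s)=\sum_{j=0}^kc_js^j$ satisfies*
$$\int_0^1\big|P(s)-\mathbf 1\{s\le\tau\}\big|\,ds\le\frac{C_0}k,\qquad\sum_{j=0}^k|c_j|\le3\cdot6^k.$$

## 3 Strategy for Menus, Windows and Winners

In Window(1) an item meets only its two neighbors. Occasionally, however, the learner hears "better" $j$ times in a row, and so learns that the last item beats $j$ others. These runs measure the moments $M_j$, and $k$ moments locate a quantile to within $O(1/k)$ in rank.

**Definition 3.1.** A protocol has *$(k,\rho)$-probes* if, for all arms $x,y$ and $1\le j\le k$, there is an independently repeatable experiment of at most $k+1$ rounds that succeeds with probability $\rho_jM_j(x,y)$. The numbers $\rho_j\ge\rho$ are known.

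The strategy, called **Records**, explores using probes and then commits.

> **Algorithm 1 (Records).**
>
> 1. Set $\varepsilon=(2C_0+1)/k$ and $\tau=\frac12+3\varepsilon$. If $\tau\ge1$, play arbitrarily. Otherwise take $c_0,\dots,c_k$ from Lemma 2.2.
> 2. For each ordered pair $x\ne y$ and each $1\le j\le k$, run the probe $\lceil\sqrt T\rceil$ times. Let $\hat M_j(x,y)$ be its success frequency divided by $\rho_j$. Set $\hat M_0=1$.
> 3. Say that $y$ *defeats* $x$ if $\sum_jc_j\hat M_j(x,y)>\tau+\varepsilon$.
> 4. For the remaining rounds play an undefeated arm, or any arm if there is none.

**Theorem 3.2.** *Suppose the protocol has $(k,\rho)$-probes with $\rho\le1$ and $3k6^k\le\rho T^{1/5}$. If $K\le T^{1/8}$, then **Records** has expected regret $O(T/k)$.*

Menu($m$) has $(m-1,1)$-probes. For every $k$, Winner has $(k,1)$-probes and Window($w$) has $(k,k^{-k/w})$-probes. This gives the upper bounds.

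**Corollary 3.3.** *Let $K\le T^{1/8}$, and let $T$ be large in terms of $m$ or $w$. The expected regret of **Records** is $O(T/m)$ in Menu($m$), $O\big(\frac{T\ln\ln T}{w\ln T}\big)$ in Window($w$), and $O(T/\ln T)$ in Winner.*

Both proofs, including the construction of the probes, are in Appendix A.

## 4 Matching Lower Bounds

**Records** explores without adapting, and it ignores which arm produced each mixed item. We show that these simplifications cost only a constant factor.

Let $f(z)=(1-\cos z)/(\pi z^2)$ be the Fejér density, whose Fourier transform is $(1-|\xi|)_+$. Put $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_x=0$ for $x>2$. For an integer $k\ge2$ and a phase $\theta$, give arm $x$ the density
$$p^\theta_x(z)=f(z)\big(1+\sigma_x\sin(kz+\theta)\big).\tag{4.1}$$
It integrates to one because the Fourier transform of $f$ vanishes at $\pm k$. Changing $\theta$ from $0$ to $\pi$ exchanges arms 1 and 2.

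**Lemma 4.1.** *The instances (4.1) have the following properties.*

*(a) Take $\ell\le k$ independent items from any prescribed arms, with repetitions allowed. The law of their relative order does not depend on $\theta$.*

*(b) At $\theta=0$, arm 1 is optimal and every other arm has gap at least $1/(4\pi k)$.*

The reason for (a) is that a ranking is unchanged when all utilities are translated together. Averaging over this translation erases the phase. The proof is in Appendix B.

**Theorem 4.2.** *Let $K\ge2$, and let $T$ be large in terms of $m$ or $w$. Every learner has, on some instance, expected regret*

*(a) $\Omega(T/m)$ in Menu($m$);*

*(b) $\Omega(T/\ln T)$ in Winner;*

*(c) $\Omega\big(\frac{T\ln\ln T}{w\ln T}\big)$ in Window($w$).*

The proof is in Appendix C. For (a) and (b), the informative comparisons can be split into groups of at most $k$ items, and Lemma 4.1 applies to each group. A sliding window offers no such split. Instead we prove the following estimate in Appendix D.

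**Lemma 4.3.** *Fix a deterministic learner in Window($w$), and let $k=wr\ge2$ for an integer $r$. Let $\mathbb P_\theta$ be the law of its observations over $T$ rounds of (4.1). Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\le T\,\frac{C_w^{\,r}}{r!},$$
*where $C_w$ depends only on $w$.*

The idea is to write the derivative of the likelihood in $\theta$ as a sum over sets of items. Sets of size at most $k$ contribute nothing. A larger set contributes only through those orderings in which it grows as a connected set. In a sliding window, such orderings are factorially rare.

Lemmas 2.2 and 4.1 also have a geometric consequence. Level $\ell$ of the signature of the path $z\mapsto(F_1(z),F_2(z))$ consists of the integrals
$$\int_{z_1<\dots<z_\ell}dF_{x_1}(z_1)\cdots dF_{x_\ell}(z_\ell),\qquad x_i\in\{1,2\}.$$

**Corollary 4.4.** *Consider continuous, coordinatewise nondecreasing paths from $(0,0)$ to $(1,1)$. The supremum of the Hausdorff distance between two such paths whose signatures agree up to level $k\ge2$ is $\Theta(1/k)$.*

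## 5 Strategy for a Fixed Anchor

An anchor of utility $z$ turns the game into a cardinal bandit with means $1-F_x(z)$. The difficulty is that the learner can neither choose $z$ nor return to a discarded anchor.

Our strategy, **Ratchet**, finds anchors by rejection sampling. It passes through the arms, and raises the anchor whenever an arm's median might lie above it. Below, estimate$(y,\eta)$ pulls $y$ for $\lceil2\eta^{-2}\ln T\rceil$ rounds and returns the fraction of duels won by the anchor.

> **Algorithm 2 (Ratchet).** Set $\varepsilon_y=1/16$ for all $y$, and repeat the following pass.
>
> 1. Set $c\leftarrow1$ and call find$(1)$.
> 2. For $y=2,\dots,K$: if estimate$(y,\varepsilon_y)<\frac12+\varepsilon_y$, set $c\leftarrow y$ and call find$(y)$.
> 3. Halve $\varepsilon_c$.
>
> **find$(y)$.** Reset and draw an anchor from $y$. For $\eta=2^{-4},2^{-5},\dots,\varepsilon_y$, test whether estimate$(y,\eta)$ is within $2\eta$ of $\frac12+5\varepsilon_y$. Start over at the first failed test. Return when all tests pass.

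**Theorem 5.1.** *Let $T\ge K\ge2$. In Anchor, **Ratchet** has expected regret $O(K\sqrt T\ln T)$. Every learner has expected regret $\Omega(\sqrt{KT})$ on some instance.*

The proof is in Appendix E.

## 6 Notes

**Identification.** Fix $K$ and $w$. In Window($w$), the horizon needed to find an arm of gap at most $\gamma$ with probability $2/3$ is
$$\exp\Big(\Theta\Big(\frac1{w\gamma}\ln\frac1\gamma\Big)\Big)\qquad\text{as }\gamma\to0.$$
For the lower bound, apply Lemmas 4.1 and 4.3 with $k$ the largest multiple of $w$ below $1/(4\pi\gamma)$.

For the upper bound, run **Records** with $k=\lceil6(2C_0+1)/\gamma\rceil$ and $\lceil(3k6^k/\rho)^2\ln(2K^2k/\delta)\rceil$ repetitions of each probe. By Appendix A, it fails with probability at most $\delta$. Taking $\delta=1/T$ gives $O(\ln T)$ regret whenever the positive gaps have a known lower bound.

**Noisy answers.** The rate for Window($w$) is unchanged if each answer is flipped independently with a known, fixed probability $\eta<\frac12$. The lower bound persists because a learner can add such noise itself. For the upper bound, the success indicator of a probe is a product of at most $k$ distinct answers. Replace each noisy answer $b$ by $(b-\eta)/(1-2\eta)$. The product remains unbiased, and its magnitude is at most $(1-2\eta)^{-k}=T^{o(1)}$.

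## 7 Future work

We have not determined the leading constant in the rate for Window($w$), or the rate when $w$ grows with $T$. For Anchor, a factor $\sqrt K\ln T$ separates our bounds. It would also be interesting to let the learner store items indefinitely and choose their opponents, subject to a cap on the number of duels per item. Appendix D does not cover that model, since it uses a schedule of duels fixed in advance.

## A Proofs of Lemma 2.2, Theorem 3.2 and Corollary 3.3

**Proof of Lemma 2.2.** The Jackson kernel is an even, nonnegative trigonometric polynomial $\kappa$ of degree at most $k$. It satisfies $\int_{-\pi}^\pi\kappa=1$ and $\int_{-\pi}^\pi|a|\kappa(a)\,da\le C_0/k$ for an absolute constant $C_0$ (DeVore and Lorentz, 1993, Chapter 7).

Substitute $s=(1-\cos\varphi)/2$. The set $\{s\le\tau\}$ becomes an arc of the circle, with even indicator $\chi$. The convolution $\chi*\kappa$ is a cosine polynomial, so it equals $P(s)$ for a polynomial $P$ of degree at most $k$.

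Rotating an arc by $a$ changes its indicator by at most $2|a|$ in $L^1$. Hence $\|\chi*\kappa-\chi\|_1\le2C_0/k$. Since $|ds|\le|d\varphi|/2$, the first inequality follows.

Because $0\le\chi*\kappa\le1$, we have $P(s)=\sum_{j\le k}a_jT_j(1-2s)$ with $|a_j|\le2$, where $T_j$ is the Chebyshev polynomial. The roots of $T_j(1-2s)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_j(3)\le6^j$. Summing over $j$ gives the second inequality. ∎

**Proof of Theorem 3.2.** If $\tau\ge1$, then $k=O(1)$ and the claim is trivial. Assume $\tau<1$.

The hypothesis implies $k\le\ln T$. Exploration thus takes $O(T^{3/4}\ln^2T)=O(T/k)$ rounds. By Hoeffding's inequality, all success frequencies are within $T^{-1/5}$ of their means, except with probability at most $2K^2k\,e^{-2T^{1/10}}=O(1/k)$. Suppose this event holds.

For a pair $x,y$, choose $z$ with $\bar F(z)=\tau$. Observation 2.1 and Lemma 2.2 give
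$$\Big|\sum_jc_j\hat M_j(x,y)-F_x(z)\Big|\le\frac{2C_0}k+\frac{3\cdot6^k}{\rho T^{1/5}}\le\varepsilon.\tag{A.1}$$

If $y$ defeats $x$, then $F_x(z)>\tau>F_y(z)$. The smallest $\tau$-quantile of $y$ is then strictly larger than that of $x$. So the relation is acyclic, and an undefeated arm exists.

Now let $\Delta_x>6\varepsilon$ and take $y=x^*$. Then $\bar F(q^*)=\frac12+\Delta_x/2>\tau$, so $z<q^*$. It follows that $F_y(z)\le\frac12$, and hence
$$F_x(z)\ge2\tau-\tfrac12=\tau+3\varepsilon.$$
By (A.1), $x^*$ defeats $x$. Every undefeated arm therefore has gap at most $6\varepsilon=O(1/k)$. ∎

**Proof of Corollary 3.3.** Each probe draws $j$ mixed items, numbered $0,\dots,j-1$, followed by item $j$ from $x$.

In Menu($m$), take $k=m-1$ and pad each probe to fill a block. In Winner, take $k=\lfloor(\ln T)/10\rfloor$ and reset before each probe. In both protocols the learner sees whether item $j$ is the largest in the probe, so $\rho_j=1$. The hypothesis of Theorem 3.2 holds for large $T$; for Winner this uses $(\ln6)/10<1/5$.

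In Window($w$), mark the nonnegative positions $j,j-w,j-2w,\dots$. Declare success if every marked item beats all items among its $w$ predecessors that belong to the probe. By induction on the marked positions, this happens exactly when every marked item is a *record*, that is, the largest item of the probe so far.

The relative order of the mixed items is uniform and independent of their maximum. In a uniform order the record events are independent, and position $i$ is a record with probability $1/(i+1)$. The success probability is therefore $\rho_jM_j(x,y)$, where
$$\rho_j=\prod_{\text{marked }i<j}\frac1{i+1}\ \ge\ j^{-j/w}\ \ge\ k^{-k/w}.$$
Take $k=\lfloor w\ln T/(6\ln\ln T)\rfloor$. For fixed $w$ we have $3k6^kk^{k/w}=T^{1/6+o(1)}$, so Theorem 3.2 applies for large $T$. ∎

## B Proofs of Lemma 4.1 and Corollary 4.4

**Proof of Lemma 4.1.** (a) Let the items come from arms $x_1,\dots,x_\ell$. Write their utilities as $s+d_1,\dots,s+d_\ell$, with $d_1=0$. The relative order depends only on $d=(d_2,\dots,d_\ell)$, which has density
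$$\int_{\mathbb R}\ \prod_{i=1}^\ell f(s+d_i)\ \prod_{i=1}^\ell\big(1+\sigma_{x_i}\sin(ks+\theta+kd_i)\big)\,ds.$$

The first product is integrable in $s$. Its Fourier transform is, up to a constant, a convolution of $\ell$ functions supported on $[-1,1]$. It is continuous, so it vanishes whenever $|\xi|\ge\ell$.

The second product has the form $\sum_{|n|\le\ell}a_n(d)\,e^{in(ks+\theta)}$, where the $a_n(d)$ do not depend on $\theta$. Since $k\ge\ell$, every term with $n\ne0$ integrates to zero against the first product. The remaining term does not involve $\theta$.

(b) Let $\delta=\int_0^\infty f(z)\sin(kz)\,dz$. Substitute
$$f(z)=\frac1{2\pi}\int_{-1}^1(1-|\xi|)\cos(\xi z)\,d\xi,$$
insert a factor $e^{-az}$, integrate over $z$, and let $a\downarrow0$. This gives
$$\delta=\frac1{2\pi}\int_{-1}^1(1-|\xi|)\frac k{k^2-\xi^2}\,d\xi\ \ge\ \frac1{2\pi k}.$$

At $\theta=0$ we have $F_x(0)=\frac12-\sigma_x\delta$. Thus $q_1>0\ge q_x$ for all $x\ne1$, and $\Delta_2\ge\delta$. For $x>2$,
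$$\Delta_x=\int_0^{q_1}f\ \ge\ \frac12\int_0^{q_1}p_1^0=\frac\delta2.\qquad∎$$

**Proof of Corollary 4.4.** By Lemma 4.1(a), the paths for $\theta=0$ and $\theta=\pi$ have equal signatures up to level $k$. The first passes through $(\frac12-\delta,\frac12+\delta)$, and the second through $(\frac12+\delta,\frac12-\delta)$. By monotonicity, every point of the second path is at distance at least $2\delta\ge1/(\pi k)$ from the former point.

Conversely, any path in the class can be written as $(F_1,F_2)$. The moment $M_j(1,2)$ is a fixed linear combination of signature entries of level $j+1$. For $0<\tau<1$, the path meets the line $F_1+F_2=2\tau$ in exactly one point. By Observation 2.1 and Lemma 2.2, the moments $M_0,\dots,M_{k-1}$ determine each coordinate of that point to within $2C_0/(k-1)$. ∎

## C Proof of Theorem 4.2

We bound the average regret over two fixed instances, so it suffices to consider deterministic learners. Suppose arm 1 is optimal under $\mathbb P_0$, arm 2 is optimal under $\mathbb P_\pi$, and in each instance every other arm has gap at least $\gamma$. Let $N_1$ be the number of pulls of arm 1. Then
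$$\mathbb E_0R(T)+\mathbb E_\pi R(T)\ \ge\ \gamma\,(T-\mathbb E_0N_1+\mathbb E_\pi N_1)\ \ge\ \gamma T\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\big).\tag{C.1}$$

We will use the following fact repeatedly. For a deterministic learner, a transcript of observations determines all the arms pulled. Its probability equals the probability that independent draws from that fixed sequence of arms produce it.

**(a)** Use (4.1) with $k=m$. The probability of a transcript is a product over blocks. By Lemma 4.1(a), no factor depends on $\theta$. Apply (C.1) with $\gamma=1/(4\pi m)$ and total variation zero.

**(b)** Take $k=\lceil4\ln(2T)\rceil$, and map (4.1) onto $(1,2)$ by an increasing bijection. Each arm now draws:

- a *middle* item from its mapped distribution, with probability $\frac12$;
- a *low* item, uniform on $(0,1)$, with probability $\frac14$;
- a *high* item, uniform on $(2,3)$, with probability $\frac14$.

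This preserves the optimal arm and halves the gaps.

Call a middle item *live* if no high item precedes it in its episode. Enlarge the transcript to contain the type of every item, the order among all low items, the order among all high items, and the order among the live items of each episode. Two middle items duel only if both are live. The enlarged transcript therefore determines the original one.

If every episode has at most $k$ live items, the probability of the enlarged transcript does not depend on $\theta$, by Lemma 4.1(a). Otherwise, some $k$ consecutive rounds contain no high item. This has probability at most $T(3/4)^k\le\frac12$ under either instance. So the total variation is at most $\frac12$, and (C.1) applies with $\gamma=1/(8\pi k)$.

**(c)** Use (4.1) with $k=wr$ and $r=\lceil2\ln T/\ln\ln T\rceil$. For fixed $w$, we have $r!=T^{2-o(1)}$ and $C_w^{\,r}=T^{o(1)}$. By Lemma 4.3, the total variation tends to zero. Apply (C.1) with $\gamma=1/(4\pi wr)$. ∎

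## D Proof of Lemma 4.3

Call distinct $i,j\in[T]$ *adjacent* if $|i-j|\le w$. A transcript $b$ assigns a winner to every adjacent pair. Extend the learner arbitrarily to inconsistent histories, so that every $b$ determines arms $y_1,\dots,y_T$.

Fix $b$ for now, and write $p_i=p^\theta_{y_i}$. For $J\subseteq[T]$, let $Q_J(b)$ be the probability that independent utilities $v_i\sim p_i$ agree with $b$ on every duel between two items outside $J$. In particular, $Q_\emptyset(b)=\mathbb P_\theta(b)$.

**Step 1: the likelihood as a matrix entry.** We use matrices indexed by subsets of $[T]$. Let $B_i$ be the set of items that $i$ beats according to $b$. Define $E_i$ by
$$E_i[I,\,I\cup\{i\}]=1\quad\text{if }i\notin I\text{ and }B_i\subseteq I,$$
with all other entries zero. A product of these matrices vanishes if an index is repeated. If $i$ and $j$ are not adjacent, then $i\notin B_j$ and $j\notin B_i$, so $E_iE_j=E_jE_i$.

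Put $A(z)=\sum_ip_i(z)E_i$ and
$$Y_z=\sum_{\ell\ge0}\ \int_{z_1<\dots<z_\ell<z}A(z_1)\cdots A(z_\ell)\,dz_1\cdots dz_\ell,\qquad Y=Y_\infty.$$
The sum is finite, and $\partial_zY_z=Y_zA(z)$. Each $Y_z$ is the identity plus a nilpotent matrix, so it is invertible. Both $Y_z$ and its inverse have nonzero entries $[I,I']$ only when $I\subseteq I'$.

The coefficient of $E_{i_1}\cdots E_{i_\ell}$ in the expansion of $Y$ is $\Pr[v_{i_1}<\dots<v_{i_\ell}]$. The entry $[J,[T]]$ of this product is one exactly when $(i_1,\dots,i_\ell)$ lists $[T]\setminus J$ in an order consistent with $b$. Hence
$$Y[J,[T]]=Q_J(b).$$
Setting $L=(\partial_\theta Y)Y^{-1}$, we obtain
$$\partial_\theta\mathbb P_\theta(b)=(LY)[\emptyset,[T]]=\sum_JL[\emptyset,J]\,Q_J(b).\tag{D.1}$$

**Step 2: small sets contribute nothing.** The entry $Y[\emptyset,I]$ is a sum of probabilities of orderings of $|I|$ items. By Lemma 4.1(a), its derivative in $\theta$ vanishes when $|I|\le k$. Therefore
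$$L[\emptyset,J]=\sum_{I\subseteq J}\partial_\theta Y[\emptyset,I]\;Y^{-1}[I,J]=0\qquad\text{if }|J|\le k.\tag{D.2}$$

**Step 3: a commutator expansion.** Write $\operatorname{ad}_AM=AM-MA$. From $\partial_zY_z=Y_zA(z)$ we get, for any fixed matrix $M$,
$$\partial_z\big((\partial_\theta Y_z)Y_z^{-1}\big)=Y_z\,\partial_\theta A(z)\,Y_z^{-1},\qquad\partial_z\big(Y_zMY_z^{-1}\big)=Y_z\,(\operatorname{ad}_{A(z)}M)\,Y_z^{-1}.$$
Integrate the first identity and iterate the second. This gives the finite expansion
$$L=\sum_{\ell\ge1}\ \int_{z_1<\dots<z_\ell}\operatorname{ad}_{A(z_1)}\cdots\operatorname{ad}_{A(z_{\ell-1})}\,\partial_\theta A(z_\ell)\,dz_1\cdots dz_\ell.$$
For $|J|=\ell$, it follows that
$$L[\emptyset,J]=\sum_{(i_1,\dots,i_\ell)}a(i_1,\dots,i_\ell)\,\big(\operatorname{ad}_{E_{i_1}}\cdots\operatorname{ad}_{E_{i_{\ell-1}}}E_{i_\ell}\big)[\emptyset,J].$$
The sum runs over the orderings of $J$, and
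$$a(i_1,\dots,i_\ell)=\int_{z_1<\dots<z_\ell}p_{i_1}(z_1)\cdots p_{i_{\ell-1}}(z_{\ell-1})\,\partial_\theta p_{i_\ell}(z_\ell)\,dz_1\cdots dz_\ell.$$

Since $p_i\le2f$ and $|\partial_\theta p_i|\le f$, we have $|a|\le2^\ell/\ell!$. Each nested commutator is a signed sum of $2^{\ell-1}$ products, and each product has entries in $\{0,1\}$.

Call an ordering *connected* if every element after the first is adjacent to an earlier one. Since nonadjacent indices commute, the nested commutator vanishes unless $(i_\ell,\dots,i_1)$ is connected. Let $\lambda(J)$ be the fraction of orderings of $J$ that are connected. We have shown that
$$|L[\emptyset,J]|\le4^\ell\lambda(J).\tag{D.3}$$
This bound does not depend on $b$ or $\theta$.

**Step 4: connected orderings are rare.** Cut the integers into cells of $w$ consecutive points. Suppose $J$ meets $n$ cells, so that $\lceil\ell/w\rceil\le n\le\ell$.

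Adjacent items lie in the same cell or in neighboring cells. Along a connected ordering, the cells visited so far therefore always form an interval. Read backwards, the first visits remove one end of this interval at a time, so there are at most $2^n$ possible orders of first visits.

There are at most $w^n$ choices for the first visited element of each cell. In a uniform ordering of $J$, any $n$ specified elements appear in a specified order with probability $1/n!$. Consequently
$$\lambda(J)\le\frac{(2w)^n}{n!}\le\frac{(2w)^\ell}{\lceil\ell/w\rceil!}.\tag{D.4}$$

If $\lambda(J)>0$, consecutive elements of $J$ differ by at most $w$. There are at most $Tw^\ell$ such sets of size $\ell$.

**Step 5: summing over adaptive transcripts.** Fix $J$ with $|J|=\ell$. At most $2w\ell$ duels involve an item of $J$. Prescribe their outcomes, and run the learner with these prescribed answers and with truthful answers to all other duels.

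For every $b$ that agrees with the prescription, $Q_J(b)$ is the probability that this modified game produces $b$. These probabilities sum to one. Summing over the prescriptions gives
$$\sum_bQ_J(b)\le4^{w\ell}.\tag{D.5}$$

Put $D=8w^24^w$. Combine (D.1)–(D.5), and group the sizes $\ell>k=wr$ by $n=\lceil\ell/w\rceil$:
$$\sum_b|\partial_\theta\mathbb P_\theta(b)|\ \le\ T\sum_{\ell>wr}\frac{D^\ell}{\lceil\ell/w\rceil!}\ \le\ Tw\sum_{n>r}\frac{D^{wn}}{n!}\ \le\ Tw\,e^{D^w}\frac{D^{wr}}{r!}.$$
Integrating over $\theta\in[0,\pi]$ proves the lemma with $C_w=2we^{D^w}D^w$. ∎

## E Proof of Theorem 5.1

Let $z$ denote the utility of the current anchor. By Hoeffding's inequality, a call to estimate$(y,\eta)$ misses $F_y(z)$ by more than $\eta$ with probability at most $2T^{-4}$.

We analyze the process in which every estimate is clipped to $[F_y(z)-\eta,F_y(z)+\eta]$ and the last pass runs to completion. It agrees with the real process for $T$ rounds, except with probability at most $2T^{-3}$.

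**The subroutine.** Consider find$(y)$, and write $\varepsilon=\varepsilon_y$. For each candidate anchor, $F_y(z)$ is uniform on $[0,1]$. Let $d=|F_y(z)-\frac12-5\varepsilon|$.

A candidate with $d\le\varepsilon$ passes every test, so the acceptance probability is at least $2\varepsilon$. A candidate that passes the test at accuracy $\eta$ has $d\le3\eta$. In particular, the accepted anchor satisfies
$$\tfrac12+2\varepsilon_y\le F_y(z)\le\tfrac12+8\varepsilon_y.\tag{E.1}$$

It also follows that the test at accuracy $\eta$ is reached with probability at most $16\eta$. One candidate thus uses $O(\sum_\eta\eta^{-1}\ln T)=O(\varepsilon^{-1}\ln T)$ rounds in expectation. By Wald's identity, the whole call uses $O(\varepsilon^{-2}\ln T)$ rounds in expectation, all of them pulls of $y$.

**One pass.** When arm $y\ge2$ is examined, there are two cases.

- If the anchor is kept, then $F_y(z)\ge\frac12$.
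- If it is replaced, the old anchor had $F_y(z)<\frac12+2\varepsilon_y$. By (E.1), the new anchor is larger and has $F_y(z)\ge\frac12$.

The first anchor satisfies $F_1(z)\ge\frac12$, and anchors only increase during the pass. The final anchor therefore has $F_y(z)\ge\frac12$ for every $y$, which means $z\ge q^*$. By (E.1),
$$\Delta_c\le F_c(z)-\tfrac12\le8\varepsilon_c.$$
Only $\varepsilon_c$ is then halved. So $\Delta_y\le16\varepsilon_y$ holds for all arms at all times.

**The regret.** A completed pass lasts at least $\varepsilon_c^{-2}$ rounds. Within $T$ rounds, each $\varepsilon_y$ is thus halved at most $\log_4T$ times, and $O(K\ln T)$ passes begin.

Let $N_y$ be the number of pulls of $y$ in the first $T$ rounds. Each pass pulls $y$ at most $O(\varepsilon_y^{-2}\ln T)$ times in conditional expectation, so $\Delta_y^2\,\mathbb EN_y=O(K\ln^2T)$. By Cauchy–Schwarz,
$$\mathbb ER(T)=\sum_y\Delta_y\,\mathbb EN_y\le O(\sqrt K\ln T)\sum_y\sqrt{\mathbb EN_y}=O(K\sqrt T\ln T).$$

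**The lower bound.** Auer et al. (2002) show that every bandit learner has expected regret $\Omega(\sqrt{KT})$ on some Bernoulli instance with one mean $\frac12+\gamma$, where $\gamma\le\frac14$, and all other means $\frac12$.

Replace reward $0$ by a uniform utility in $(0,1)$, and reward $1$ by a uniform utility in $(1,2)$. A Bernoulli learner can generate these utilities, and so can simulate any duels among them. Every suboptimal arm has $\Delta_x=\gamma/(1+2\gamma)\ge\gamma/2$, so the lower bound transfers. ∎
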